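# Square-root and logarithmic iteration bounds for the randomized symmetric Gauss-Seidel method

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the randomized symmetric Gauss-Seidel (RSGS) method of Sha and Zhang for least squares problems with full column rank. Their bound requires on the order of $\chi=\|A\|_F^2/\lambda_{\min}(A^\top A)$ steps to reduce the mean squared error by a fixed factor. Let $q$ be the number of column pairs, $\kappa$ the condition number of the corresponding block diagonal part of $A^\top A$, and $\nu$ the smallest eigenvalue of $A^\top A$ after each pair is orthonormalized. We prove that $q\sqrt\kappa/\nu$ steps suffice, although $\chi$ can exceed $q\kappa/\nu$. Our main result splits the pairs into any $K$ groups. It bounds the number of steps by $(\ln 2\chi)^{K-1}$ times the product of the bounds for the separate groups, up to a constant that depends only on $K$ and on the angles between the groups. For fixed $q\ge3$ and $\nu\ge1/2$, we obtain $O((\ln\kappa)^{q-2})$ steps as $\kappa\to\infty$. Examples with unit columns show that both logarithmic exponents are optimal, and that the square-root bound has the optimal order for $\kappa$ up to order $q^2$ and $\nu\le1/4$.

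**Keywords:** randomized symmetric Gauss-Seidel; linear least squares; residual-based sampling; column scaling; products of projections; lower bounds

**Mathematics Subject Classification:** 65F10, 65F20

## 1. Introduction

Let $A\in\mathbb R^{m\times n}$ have full column rank and let $b\in\mathbb R^m$. The linear least squares problem

$$\min_{x\in\mathbb R^n}\|Ax-b\|_2 \tag{1.1}$$

has the unique solution $x_*=A^\dagger b$. Following the randomized Kaczmarz method of Strohmer and Vershynin [1], Leventhal and Lewis [2] analyzed a Gauss-Seidel method that samples columns according to their squared norms. The NRGS method of Niu and Zheng [3] samples according to the squared entries of $A^\top(b-Ax_k)$ instead.

Our starting point is the work of Sha and Zhang [4]. Their RSGS method applies this probability criterion to the $q=\lceil n/2\rceil$ index pairs $\{i,n-i+1\}$ and minimizes over both coordinates of the chosen pair. For even $n$, their Theorem 1 states that

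$$\mathbb E\|x_{k+1}-x_*\|_{A^\top A}^2\le\Big(1-\frac{\lambda_{\min}(A^\top A)}{\gamma_2}\Big)^k\Big(1-\frac{\lambda_{\min}(A^\top A)}{\|A\|_F^2}\Big)\|x_0-x_*\|_{A^\top A}^2, \tag{1.2}$$

where $\gamma_j=\|A\|_F^2-j\min_i\|A_i\|_2^2$. For odd $n$, every second $\gamma_2$ is replaced by $\gamma_1$.

By the *step count* we mean the number of steps that reduces the mean squared error by a fixed factor from every starting point. For $n\ge3$, the bound (1.2) gives a step count of order

$$\chi=\|A\|_F^2/\lambda_{\min}(A^\top A).$$

This number combines two kinds of ill-conditioning. Let $D$ be obtained from $A^\top A$ by keeping only the entries whose two indices lie in the same pair, and put

$$\kappa=\frac{\lambda_{\max}(D)}{\lambda_{\min}(D)},\qquad \nu=\lambda_{\min}(D^{-1}A^\top A)\in(0,1].$$

Then $\kappa\le\chi\le n\kappa/\nu$. The number $\nu$ depends only on the subspaces spanned by the pairs. The number $\kappa$ is large when the column norms differ widely or when two paired columns are nearly parallel.

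We show that the unchanged RSGS method is far less sensitive to $\kappa$ than (1.2) suggests. Its step count is always at most $q\sqrt\kappa/\nu$. Moreover, any $h<q$ pairs can be left out when $\kappa$ is computed, at the price of a factor $C(h,\nu)(\ln2\chi)^h$. For instance, suppose that the columns have unit norm, that $\nu$ is bounded below, and that one pair encloses a small angle $\phi$ while the other pairs are well conditioned. Then (1.2) gives order $n/\phi^2$ steps, and we obtain $O(n\ln(n/\phi))$.

Section 2 discusses earlier results. Section 3 recalls the method and proves the upper bounds. Section 4 gives examples that establish lower bounds, and Section 5 concludes.

## 2. Related work

We limit the discussion to residual-based sampling and to the ideas used in our proofs.

Niu and Zheng [3] and Sha and Zhang [4] estimate the progress of a single step by a Cauchy-Schwarz type inequality. They also use the fact that the residual is orthogonal to the columns just updated. The resulting step counts are of order $\chi$, as is the one of Bai and Wu [5] for greedy randomized coordinate descent. Our Lemma 1 contains this argument and adds a second estimate, which produces the square root.

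Gower et al. [6] analyzed sampling in proportion to the decrease of the error. Steinerberger [7] expressed the best uniform one-step factor of a residual-weighted Kaczmarz method as an infimum of a ratio of norms, and bounded it by Hölder's inequality. Coleman [8] recently sharpened the one-step bound for positive definite systems by a factor that measures the concentration of the current residual. For RSGS, no uniform one-step factor can give a worst-case dependence better than $\sqrt\kappa$ (Remark 3). Our logarithmic bounds therefore need an argument over many steps.

A different sampling rule can remove $\kappa$ altogether. Uniform sampling of the pairs and the rule of [6] both have step count $O(q/\nu)$, and Xie and Yang [9] obtained scale-invariant bounds for general fixed distributions. We do not claim that RSGS outperforms these methods. Our subject is the criterion of [3,4], for which Section 4 shows that some dependence on $\kappa$ is unavoidable.

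Nutini et al. [10,11] gave multi-step analyses of greedy rules in terms of the sparsity or orthogonality graph of the problem. Our upper bounds require no such structure.

Induction on the number of subspaces is a classical tool for arbitrary products of projections; see Amemiya and Ando [12]. Güntürk and Thao [13] proved that the decreasingly rearranged step lengths of such products decay at a root-exponential rate. This is the closest precedent for our logarithmic bounds, and Lemma 2 follows the same line of thought. We add a probabilistic covering argument that treats a group of arbitrarily many pairs as one subspace, and we determine the optimal exponents for RSGS.

## 3. The randomized symmetric Gauss-Seidel method and its convergence

We write $\|\cdot\|$ for the Euclidean norm. Each set $J=\{i,n-i+1\}$ is called a pair, including the middle singleton when $n$ is odd. Let $A_J$ be the corresponding column submatrix. In [4] the indices $i$ and $n-i+1$ give the same update, so the method can be written as follows.

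**Algorithm 1** (RSGS [4])

> **Input:** $A$, $b$, $x_0$ and $r_0=b-Ax_0$.
>
> **for** $k=0,1,2,\dots$ **do**
>
> 1. If $A^\top r_k=0$, stop and keep all later iterates equal to $x_k$.
> 2. Choose $J_k=J$ with probability $\|A_J^\top r_k\|^2/\|A^\top r_k\|^2$.
> 3. Obtain $x_{k+1}$ by adding $A_J^\dagger r_k$ to the entries of $x_k$ indexed by $J$.
> 4. Set $r_{k+1}=r_k-A_JA_J^\dagger r_k$.
>
> **end for**

Put $y_k=A(x_*-x_k)$ and $f_k=\|y_k\|^2=\|x_k-x_*\|_{A^\top A}^2$. Let $P_J$ be the orthogonal projector onto $\operatorname{range}(A_J)$. Then $A^\top r_k=A^\top y_k$ and

$$y_{k+1}=(I-P_{J_k})y_k,\qquad f_{k+1}=f_k-\|P_{J_k}y_k\|^2. \tag{3.1}$$

A *group* $\mathcal B$ is a nonempty set of pairs, with submatrix $A_{\mathcal B}$ and projector $P_{\mathcal B}$. For $J\in\mathcal B$,

$$A_J^\top y=A_J^\top P_{\mathcal B}y,\qquad P_{\mathcal B}(I-P_J)y=(I-P_J)P_{\mathcal B}y. \tag{3.2}$$

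Let $L_J$ and $\ell_J$ be the largest and smallest eigenvalues of $A_J^\top A_J$. Put $S_{\mathcal B}=\sum_{J\in\mathcal B}L_J$ and $S'_{\mathcal B}=\sum_{J\in\mathcal B}\ell_J^{-1}$. We denote by $\kappa_{\mathcal B}$ and $\nu_{\mathcal B}$ the values of $\kappa$ and $\nu$ for $A_{\mathcal B}$. Define $T_{\mathcal B}=1$ if $\mathcal B$ is a single pair, and otherwise

$$T_{\mathcal B}=\min\left\{\frac{S_{\mathcal B}}{\lambda_{\min}(A_{\mathcal B}^\top A_{\mathcal B})},\ \frac{\sqrt{S_{\mathcal B}S'_{\mathcal B}}}{\nu_{\mathcal B}}\right\}. \tag{3.3}$$

The subscript is omitted for the group of all pairs.

For a partition of the pairs into groups $\mathcal B_1,\dots,\mathcal B_K$, let $\sigma\in(0,1]$ be the largest number such that

$$\Big\|\sum_ju_j\Big\|^2\ge\sigma\sum_j\|u_j\|^2\qquad\text{for all }u_j\in\operatorname{range}(A_{\mathcal B_j}).$$

It depends only on the $K$ subspaces, and it equals $\nu$ for the partition into single pairs. Deleting groups from $A$ can neither decrease $\sigma$ nor increase $\chi$. If $\mathcal C=\bigcup_{j\in I}\mathcal B_j$, then

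$$\sum_{j\in I}\|P_{\mathcal B_j}y\|^2\ge\sigma\|P_{\mathcal C}y\|^2. \tag{3.4}$$

To see this, write $P_{\mathcal C}y=\sum_{j\in I}u_j$ and apply the Cauchy-Schwarz inequality to $\|P_{\mathcal C}y\|^2=\sum_{j\in I}\langle P_{\mathcal B_j}y,u_j\rangle$.

The convergence proof rests on two lemmas. The first measures the progress of a step that falls in a given group.

**Lemma 1.** *If $P_{\mathcal B}y_k\ne0$, then*

$$\mathbb E\,[\,f_k-f_{k+1}\mid y_k,\ J_k\in\mathcal B\,]\ge\|P_{\mathcal B}y_k\|^2/T_{\mathcal B}.$$

*In particular, $T_{\mathcal B}\ge1$.*

*Proof.* For a single pair this is (3.1). Otherwise put $w_J=\|A_J^\top y_k\|^2$ and $\delta_J=\|P_Jy_k\|^2$, so that $\ell_J\delta_J\le w_J\le L_J\delta_J$. With sums over $J\in\mathcal B$, let

$$W=\sum w_J,\qquad \Delta=\sum\delta_J,\qquad Q=\sum w_J\delta_J.$$

The conditional expectation equals $Q/W$. The Cauchy-Schwarz inequality gives

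$$W^2\le S_{\mathcal B}\sum w_J^2/L_J\le S_{\mathcal B}Q,\qquad \Delta^2\le S'_{\mathcal B}\sum\ell_J\delta_J^2\le S'_{\mathcal B}Q.$$

The first inequality yields $Q/W\ge W/S_{\mathcal B}$. The product of the two yields $Q/W\ge\Delta/\sqrt{S_{\mathcal B}S'_{\mathcal B}}$. Now use $W\ge\lambda_{\min}(A_{\mathcal B}^\top A_{\mathcal B})\|P_{\mathcal B}y_k\|^2$ and $\Delta\ge\nu_{\mathcal B}\|P_{\mathcal B}y_k\|^2$, the latter being (3.4) for $A_{\mathcal B}$. Finally, $T_{\mathcal B}\ge1$ because every $\delta_J$ is at most $\|P_{\mathcal B}y_k\|^2$. □

The second lemma is deterministic. It shows that, starting from any time, some group carries a fixed share of the error at the moment when it is first used.

**Lemma 2.** *Let (3.1) hold for an arbitrary sequence of pairs, and fix a time $t$. Suppose that every group is used at some step $k\ge t$. Let $t_j$ be the first such step for $\mathcal B_j$, and label the groups so that $t_1<\dots<t_K$. Then*

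$$\max_j\|P_{\mathcal B_j}y_{t_j}\|^2\ge\frac{\sigma^{K-1}}{K!}\,f_{t_K}.$$

*Proof.* Denote the maximum by $\eta$. Put $\mathcal C_j=\mathcal B_1\cup\dots\cup\mathcal B_j$ and $E_j=\|P_{\mathcal C_j}y_{t_j}\|^2$, so that $E_1\le\eta$. The steps $t_{j-1},\dots,t_j-1$ use only pairs of $\mathcal C_{j-1}$. By (3.2), $\|P_{\mathcal C_{j-1}}y_{t_j}\|^2\le E_{j-1}$, and hence $\|P_{\mathcal B_i}y_{t_j}\|^2\le E_{j-1}$ for $i<j$. Now (3.4) gives

$$\sigma E_j\le(j-1)E_{j-1}+\eta.$$

By induction, $E_j\le j!\,\sigma^{1-j}\eta$. Since $E_K=f_{t_K}$, the lemma follows. □

We can now state the main result. Put

$$\Lambda=\ln(2\chi),\qquad C_K(\sigma)=\prod_{j=2}^K\big(108\,j!\,\sigma^{1-j}\big),\qquad C_1(\sigma)=1.$$

**Theorem 1.** *Let $A$ have full column rank. For every $b$, every $x_0$ and every $k\ge0$, the iterates of Algorithm 1 satisfy the following bounds.*

*(i) We have*

$$\mathbb Ef_k\le\Big(1-\frac1T\Big)^kf_0,\qquad T\le\min\Big\{\chi,\ \frac{q\sqrt\kappa}{\nu}\Big\}.$$

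*(ii) For every partition of the pairs into groups $\mathcal B_1,\dots,\mathcal B_K$,*

$$\mathbb Ef_k\le\Big(\frac34\Big)^{\lfloor k/N_*\rfloor}f_0,\qquad N_*=C_K(\sigma)\,\Lambda^{K-1}\prod_{j=1}^KT_{\mathcal B_j}.$$

*(iii) If $q\ge2$, the estimate in (ii) also holds with $N_*=C_q(\nu)\,\Lambda^{q-2}$.*

*Proof.* Part (i) follows from Lemma 1 for the group of all pairs, together with $S\le\|A\|_F^2$ and $SS'\le q^2\kappa$.

Let $\tau$ be the least positive integer such that $\mathbb Ef_\tau\le\frac34f_0$ for every starting point. Since $(1-1/T)^{\lfloor T\rfloor}\le e^{-1/2}<\frac34$, we have

$$\tau\le T\le\chi. \tag{3.5}$$

The Markov property and the monotonicity of $f_k$ give

$$\mathbb Ef_k\le(3/4)^{\lfloor k/\tau\rfloor}f_0. \tag{3.6}$$

It therefore suffices to prove $\tau\le N_*$.

Let $K\ge2$. Let $\mathcal C_j$ now denote the complement of $\mathcal B_j$, and let $\tau_j$ be the value of $\tau$ for the matrix $A_{\mathcal C_j}$. We shall prove the recursion

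$$\tau\le\frac{108\,\Lambda X}{c},\qquad\text{where }\ c=\frac{\sigma^{K-1}}{K!},\quad X=\max_jT_{\mathcal B_j}\tau_j. \tag{3.7}$$

Put $N=\lfloor108\Lambda X/c\rfloor$. By (3.5) we may assume $N<\chi$, and by homogeneity we may assume $f_0=1$. Set

$$\mu=\Big\lceil\frac{3\Lambda}{\ln(4/3)}\Big\rceil,\qquad g_j=\mu\tau_j.$$

Since $\chi\ge n\ge K\ge2$, we have $\Lambda\ge\ln4$, and so $\mu+1\le10.43\Lambda+2\le12\Lambda$. Thus

$$(3/4)^\mu\le(2\chi)^{-3},\qquad g_j+1\le12\Lambda\tau_j. \tag{3.8}$$

*Step 1: no group is neglected for long.* Let $F_{t,j}$ be the event that $f_{t+g_j}>\frac12$ and that all the pairs $J_t,\dots,J_{t+g_j}$ lie in $\mathcal C_j$.

Condition on $y_t$, and compare Algorithm 1 with the same algorithm for $A_{\mathcal C_j}$ started from the error $P_{\mathcal C_j}y_t$. By (3.2), along any sequence of pairs from $\mathcal C_j$, the error of the reduced process is $P_{\mathcal C_j}y_k$. The selection probabilities of the two processes have the same numerators, and the reduced process has denominators that are no larger. Each such sequence is therefore at least as likely in the reduced process. Summing over the sequences of length $g_j$ and applying (3.6) to $A_{\mathcal C_j}$, we obtain

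$$\mathbb E\Big[\mathbf 1\{J_t,\dots,J_{t+g_j-1}\in\mathcal C_j\}\,\|P_{\mathcal C_j}y_{t+g_j}\|^2\Big]\le(3/4)^\mu.$$

At a state $y$ with $\|y\|^2>\frac12$, the next pair lies in $\mathcal C_j$ with probability

$$\frac{\|A_{\mathcal C_j}^\top y\|^2}{\|A^\top y\|^2}\le\frac{\|A\|_F^2\,\|P_{\mathcal C_j}y\|^2}{\lambda_{\min}(A^\top A)\|y\|^2}\le2\chi\|P_{\mathcal C_j}y\|^2.$$

Hence $\mathbb P(F_{t,j})\le2\chi(2\chi)^{-3}$. There are $NK\le\chi^2$ choices of $t<N$ and $j$, so

$$\mathbb P\Big(\bigcup_{t<N}\bigcup_jF_{t,j}\Big)\le\frac14. \tag{3.9}$$

*Step 2: few steps are productive.* Call step $k$ *productive for $\mathcal B_j$* if $J_k\in\mathcal B_j$ and $\|P_{\mathcal B_j}y_k\|^2\ge c/2$. Let $M_j$ be the number of such steps with $k<N$.

Whether a step is productive depends only on $y_k$ and on the chosen group. By Lemma 1, such a step lowers $f$ by at least $c/(2T_{\mathcal B_j})$ in conditional expectation. The total decrease is at most $1$, so $\mathbb E\sum_jM_j/T_{\mathcal B_j}\le2/c$. Markov's inequality gives

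$$\mathbb P\Big(\sum_j\frac{M_j}{T_{\mathcal B_j}}>\frac8c\Big)\le\frac14. \tag{3.10}$$

*Step 3: covering the time interval.* Suppose that neither of the events in (3.9) and (3.10) occurs, and that nevertheless $f_N>\frac12$. Let $g=\max_jg_j$ and $0\le t<N-g$.

For each $j$ we have $f_{t+g_j}>\frac12$, so $\mathcal B_j$ is used in $[t,t+g_j]$. By Lemma 2, there is a $j$ for which this interval contains a step that is productive for $\mathcal B_j$. One such step accounts for at most $g_j+1$ values of $t$. Using (3.8) and $T_{\mathcal B_j}\ge1$, we get

$$N\le g+\sum_jM_j(g_j+1)\le(12\Lambda X-1)+12\Lambda X\cdot\frac8c\le\frac{108\Lambda X}{c}-1<N.$$

This contradiction shows that $\mathbb P(f_N\le\frac12)\ge\frac12$. Hence $\mathbb Ef_N\le\frac34$, which proves (3.7).

*Step 4: induction.* For $K=1$, part (ii) follows from (3.5). For $K\ge2$, the induction hypothesis and the monotonicity of $\sigma$ and $\chi$ under deletion of a group give

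$$X\le C_{K-1}(\sigma)\Lambda^{K-2}\prod_jT_{\mathcal B_j}.$$

Then (3.7) proves (ii).

For (iii), take every group to be a single pair and start the induction at $q=2$. In that case, for $k\ge1$ we have $P_{J_{k-1}}y_k=0$. Unless $y_k=0$, the other pair is chosen, and (3.4) gives $f_{k+1}\le(1-\nu)f_k$. Hence $\tau\le1+\lfloor1/\nu\rfloor\le C_2(\nu)$, with no logarithm. Each further pair contributes one application of (3.7), which proves (iii). □

The following special case of (ii) is suited to large $n$.

**Corollary 1.** *Remove any $h$ pairs, where $1\le h<q$, and let $\mathcal B$ be the group of remaining pairs. The estimate in Theorem 1(ii) holds with*

$$N_*=C_{h+1}\Big(\frac{\nu}{4h+1}\Big)\,\frac{q\sqrt{\kappa_{\mathcal B}}}{\nu}\,\Lambda^h.$$

*Proof.* Use the partition into $\mathcal B$ and $h$ single pairs. Let $y=u_0+u_1+\dots+u_h$ be a decomposition along their ranges, with $u_0\in\operatorname{range}(A_{\mathcal B})$. The definition of $\nu$ gives $\sum_{j\ge1}\|u_j\|^2\le\|y\|^2/\nu$. Hence

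$$\|u_0\|\le(1+\sqrt{h/\nu})\|y\|\le2\sqrt{h/\nu}\,\|y\|,$$

so $\sigma\ge\nu/(4h+1)$. Finally, $T_{\mathcal B}\le q\sqrt{\kappa_{\mathcal B}}/\nu$. □

**Remark 1.** *The refinement in (1.2) is retained. For $k\ge1$, the pair $J_{k-1}$ has $w_J=\delta_J=0$ in the proof of Lemma 1, so it can be omitted from $S$ and $S'$. Moreover, $S-L_{J_{k-1}}\le\|A\|_F^2-\|A_{J_{k-1}}\|_F^2$, which is at most $\gamma_2$ after a two-column step and at most $\gamma_1$ after the middle column. This recovers the conditional estimate [4, (3.10)] on which the theorem of Sha and Zhang is based.*

**Remark 2.** *The proofs do not use the size of the pairs. Theorem 1 holds for every partition of the columns into $q$ blocks, and in particular for NRGS, where $q=n$.*

## 4. Examples

The examples in this section are analytic, and they share one construction. Let $a_1,\dots,a_q$ be a basis of $\mathbb R^q$ consisting of unit vectors, and let $d_j\in(0,1]$ and $d_j'>0$. Put $n=2q$ and

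$$A_j=\frac1{\sqrt2}\begin{pmatrix}\sqrt{d_j}\,a_j\\ \sqrt{d'_j}\,e_j\end{pmatrix},\qquad A_{n-j+1}=\frac1{\sqrt2}\begin{pmatrix}-\sqrt{d_j}\,a_j\\ \sqrt{d'_j}\,e_j\end{pmatrix},\qquad 1\le j\le q.$$

The Gram matrix of the $j$-th pair has eigenvalues $d_j$ and $d_j'$, and $\nu=\lambda_{\min}(\sum_ja_ja_j^\top)$. Unless stated otherwise, we take $d_j'=2-d_j$, so that all columns have unit norm.

Choose $x_0$ so that the lower half of $y_0$ vanishes. It then remains zero, and the upper half evolves by

$$y\mapsto y-\langle a_j,y\rangle a_j\quad\text{with probability proportional to }d_j\langle a_j,y\rangle^2. \tag{4.1}$$

**Remark 3.** *Take $q=3$, $a_j=e_j$ and weights $(1,1,d)$. The state $y=(0,d^{1/4},1)$ can follow a step on the first pair. Its expected decrease is $2d/(\sqrt d+d)\le3\kappa^{-1/2}\|y\|^2$. Thus a uniform one-step contraction factor cannot yield parts (ii) and (iii) of Theorem 1.*

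The first example shows that, for $\kappa$ up to order $q^2$, the square root is needed by the iteration itself.

**Proposition 1.** *Let $s\ge2$ be a power of two, let $p\ge1$ be an integer, and let $0<\nu\le\frac14$. There is a matrix with unit columns, $q=3ps$ pairs, $\kappa=1250s^2-1$, the prescribed value of $\nu$, and $\chi>q\kappa/\nu$, such that for some starting point*

$$\mathbb Ef_k\ge\frac14f_0\qquad\text{for all }k\le\frac{q\sqrt\kappa}{3000\,\nu}.$$

*Proof.* Let $U$ be an orthogonal $s\times s$ matrix with entries $\pm s^{-1/2}$. Define $\xi,\alpha>0$ by $\xi^2=\nu/2$ and $2\alpha^2+\xi^2=1$, so that $\alpha>7/12$. Write vectors of $\mathbb R^{3s}$ as $(u,v,w)$. For $1\le i\le s$, take

- the *heavy* vector $(e_i,0,0)$, with weight $1$;
- the two *light* vectors $(\pm\alpha Ue_i,\pm\alpha e_i,\xi e_i)$, with matching signs and weight $d=(25s)^{-2}$.

We use the orthogonal direct sum of $p$ copies of this system.

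Within a copy, the squared inner products with the light vectors sum to

$$\Gamma(u,v,w)^2=2\alpha^2\|U^\top u+v\|^2+\nu\|w\|^2.$$

Since $\|u\|^2+2\alpha^2\|U^\top u+v\|^2\ge\frac7{24}(\|u\|^2+\|v\|^2)$, the smallest eigenvalue of $\sum_ja_ja_j^\top$ is $\nu$. Also $\kappa=(2-d)/d$. The $w$-directions give $\lambda_{\min}(A^\top A)\le d\nu$, whence $\chi\ge2q/(d\nu)>q\kappa/\nu$.

We first show that light steps are rare. In each copy, put $Z=\Gamma(0,v,w)$ and let $\Phi$ be the number of indices with $|u_i|\ge Z/(12s)$. Since $\Gamma$ is a seminorm, $|\Gamma-Z|\le\|u\|$. A heavy step leaves $Z$ unchanged and lowers $\Phi$ by at most one. Call the copy *loaded* if $Z\le24\sqrt s\,\|u\|$.

In a loaded copy, $\Gamma\le25\sqrt s\,\|u\|$. A step that falls in this copy is therefore light with conditional probability at most $d\Gamma^2/\|u\|^2\le1/s$.

In an unloaded copy, $\Phi<s/4$ and $\Gamma\ge\frac{23}{24}Z$. Call a light step in such a copy a *refill* if its length $z=|\langle a_j,y\rangle|$ satisfies $z^2\ge\Gamma^2/(4s)$. There are $2s$ light vectors, so a light step is a refill with conditional probability at least $\frac12$. For a refill, $Z\le3\sqrt s\,z$, and the new value $Z'$ is at most $Z+z$. Every entry of $u$ changes in absolute value by

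$$\frac{\alpha z}{\sqrt s}\ge\frac{7z}{12\sqrt s}\ge\frac{Z+Z'}{12s}.$$

Thus every index that was not counted by $\Phi$ before the refill is counted after it, and the new value of $\Phi$ exceeds $3s/4$.

Among the first $k$ steps, let $N_1$ and $N_2$ count the light steps in loaded and unloaded copies, respectively, and let $N_3$ count the refills. We have shown that $\mathbb EN_1\le k/s$ and $\mathbb EN_2\le2\,\mathbb EN_3$. After a refill, the next light step in the same copy, if there is one, either is counted by $N_1$ or comes after at least $s/2$ further heavy steps in that copy. Therefore $N_3\le p+N_1+2k/s$, and

$$\mathbb E(N_1+N_2)\le2p+7k/s. \tag{4.2}$$

Now start every copy from $u=v=0$ and $w=(1,\dots,1)$, so that $f_0=ps$. Let $\Sigma_k$ be the sum of all $ps$ entries of the $w$-components. A light step of length $z$ changes this sum by $\pm\xi z$ and lowers $f$ by $z^2$. Heavy steps do not change the sum. By the Cauchy-Schwarz inequality,

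$$\Sigma_k\ge ps-\xi\sqrt{(N_1+N_2)\,ps}.$$

If $k\le ps^2/(28\nu)$, then (4.2) gives $\mathbb E(N_1+N_2)\le ps/(2\nu)$, and so $\mathbb E\Sigma_k\ge ps/2$. Since $f_k\ge\Sigma_k^2/(ps)$, Jensen's inequality yields

$$\mathbb Ef_k\ge f_0/4\qquad\text{for }k\le ps^2/(28\nu). \tag{4.3}$$

Finally, $q\sqrt\kappa\le107ps^2$ and $28\cdot107<3000$. □

**Remark 4.** *The same example shows that the product in Theorem 1(ii) cannot be replaced by a sum. Take $p=1$ and $d_j'=d_j$, which does not change (4.1). Form one group from the heavy vectors and one from the light vectors. Then $\sigma=1-1/\sqrt2$, $T_{\mathcal B_1}\le s$, $T_{\mathcal B_2}\le2s/\nu$ and $\Lambda=O(\ln(s/\nu))$. By (4.3), the mean squared error stays at least $f_0/4$ up to step $s^2/(28\nu)\ge T_{\mathcal B_1}T_{\mathcal B_2}/56$.*

The second example shows that the logarithmic exponents are optimal.

**Proposition 2.** *For every $q\ge3$ there is a constant $C>0$ with the following property. There are $2q\times2q$ matrices with unit columns, $\nu\ge\frac12$ and arbitrarily large $\kappa$ such that, for some starting point,*

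$$\mathbb Ef_k\ge\frac1{512}\exp\Big(-\frac{Ck}{(\ln\kappa)^{q-2}}\Big)f_0\qquad\text{for all }k\ge0.$$

*Proof.* Let the Gram matrix $H$ of $a_1,\dots,a_q$ be tridiagonal, with diagonal entries $1$ and off-diagonal entries $-\frac14$. Then $\nu\ge\frac12$. The matrix $H^{-1}=\sum_{l\ge0}(I-H)^l$ has positive entries and row sums at most $2$. For a large integer $s$, take

$$d_1=1,\qquad d_j=32^{-s(j-2)}\quad(2\le j\le q).$$

For fixed $q$, the quantity $\ln\kappa$ is then of order $s$.

Write $y=\sum_jv_ja_j$ and $z=Hv$, so that $z_j=\langle a_j,y\rangle$. A step at $j$ changes only the entry $v_j$ of $v$. It sets $z_j$ to zero and adds $z_j/4$ to each neighboring entry of $z$. Start from $z=e_q$. Then $z$ stays nonnegative and nonzero, so $v>0$ and $v_j\ge v_{j\pm1}/4$. Consequently,

$$v_q/2\le\max_jz_j\le4^qv_q. \tag{4.4}$$

A step at $q$ replaces $v_q$ by $v_{q-1}/4$, which lies in $[v_q/16,v_q]$. We always have $f\ge v_q^2/2$, and initially $f_0=v_q\ge1$. If $N_q$ is the number of steps at $q$ among the first $k$, it follows that

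$$f_k\ge\tfrac12\,256^{-N_q}f_0. \tag{4.5}$$

Put $\theta=4^{-s}v_q$, which changes only in steps at $q$. Call a step at $j\ge3$ *premature* if $z_i\ge\theta$ for some $i<j$. If $i$ is the least index with $z_i\ge\theta$, every premature choice $j$ has $d_j\le32^{-s}d_i$. By (4.1) and (4.4), each step is premature with conditional probability at most

$$q\,32^{-s}16^qv_q^2/\theta^2=q\,16^q2^{-s}. \tag{4.6}$$

For $2\le j<q$ and an integer $t\ge0$, consider runs of non-premature steps with indices at most $j$ that start with $z_j\ge4^t\theta$ and end with $\max_{i\le j}z_i<\theta$. Let $\varphi_j(t)\ge1$ be the infimum of their lengths. We claim that

$$\varphi_2(t)\ge t+1,\qquad \varphi_j(t)\ge\varphi_{j-1}(t-1)+\varphi_j(t-2)\quad(j\ge3,\ t\ge2). \tag{4.7}$$

The first inequality holds because a step at $1$ or $2$ divides $\max\{z_1,z_2\}$ by at most $4$.

For the second, the run must contain a step at $j$, and after the first such step $z_{j-1}\ge4^{t-1}\theta$. Consider the segment that follows, up to but excluding the next step at $j$, or up to the end of the run. It uses only indices less than $j$. It ends with $\max_{i<j}z_i<\theta$, because either the run ends or the next step is a non-premature step at $j$. Its length is therefore at least $\varphi_{j-1}(t-1)$. The segment must contain a step at $j-1$, and the first one raises $z_j$ to at least $4^{t-2}\theta$. The rest of the run thus has length at least $\varphi_j(t-2)$. This proves (4.7).

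Iterating (4.7) and using induction on $j$, we obtain $\varphi_j(t)\ge c_jt^{j-1}$ with constants $c_j>0$.

At a non-premature step at $q$, (4.4) forces $z_q\ge v_q/2$. After that step, $z_{q-1}\ge4^{s-2}\theta$ for the new value of $\theta$. Now take two consecutive steps at $q$, and suppose that neither they nor any step between them is premature. They are then separated by at least $G=c_{q-1}(s-2)^{q-2}$ steps.

Each premature step affects at most two of the intervals between consecutive steps at $q$. By (4.6), for all sufficiently large $s$,

$$\mathbb EN_q\le1+\frac kG+2kq\,16^q2^{-s}\le1+\frac{3k}{G}.$$

Jensen's inequality applied to (4.5) completes the proof. □

**Remark 5.** *In Proposition 2 we have $\kappa\le\chi\le4q\kappa$, so the exponent $q-2$ in Theorem 1(iii) cannot be lowered. Now put the first two pairs in one group and leave the other pairs single. Then $K=q-1$, $\sigma\ge\frac14$ and $\prod_jT_{\mathcal B_j}\le4$. Hence, for every $K\ge2$, the exponent $K-1$ in Theorem 1(ii) is also optimal, as is the exponent $h$ in Corollary 1.*

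## 5. Conclusions

For matrices with full column rank, the step count of RSGS is at most $q\sqrt\kappa/\nu$. This order is attained for $\kappa$ up to order $q^2$ and $\nu\le\frac14$. When $\nu$ is bounded below, each of a bounded number of badly scaled or nearly parallel pairs costs only a logarithmic factor, and the number of these factors is optimal.

The examples establish the square root, the product over two groups and the logarithmic exponents separately. They do not show that the whole expression in Theorem 1(ii) is attained for all parameter values. The constant $C_K(\sigma)$ grows quickly with $K$ and has not been optimized. The exact worst case when $q$ grows and $\kappa\gg q^2$ remains open.

## References

1. T. Strohmer, R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, *J. Fourier Anal. Appl.*, **15** (2009), 262–278.
2. D. Leventhal, A. S. Lewis, Randomized methods for linear constraints: Convergence rates and conditioning, *Math. Oper. Res.*, **35** (2010), 641–654.
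3. Y. Q. Niu, B. Zheng, A new randomized Gauss-Seidel method for solving linear least-squares problems, *Appl. Math. Lett.*, **116** (2021), 107057.
4. F. Sha, J. Zhang, Randomized symmetric Gauss-Seidel method for solving linear least squares problems, *AIMS Math.*, **9** (2024), 17453–17463.
5. Z. Z. Bai, W. T. Wu, On greedy randomized coordinate descent methods for solving large linear least-squares problems, *Numer. Linear Algebra Appl.*, **26** (2019), e2237.
6. R. M. Gower, D. Molitor, J. Moorman, D. Needell, Adaptive sketch-and-project methods for solving linear systems, arXiv:1909.03604, 2019.
7. S. Steinerberger, A weighted randomized Kaczmarz method for solving linear systems, arXiv:2007.02910, 2020.
8. E. Coleman, Residual-weighted randomized Jacobi: Sharpened bounds via residual concentration and asynchronous extension, arXiv:2606.01232, 2026.
9. D. Y. Xie, X. Yang, On randomized batch-sampling coordinate descent methods for solving linear least-squares problems, arXiv:2610.04685, 2026.
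10. J. Nutini, M. Schmidt, I. Laradji, M. Friedlander, H. Koepke, Coordinate descent converges faster with the Gauss-Southwell rule than random selection, *Proc. Int. Conf. Mach. Learn.*, 2015, 1632–1641.
11. J. Nutini, B. Sepehry, I. Laradji, M. Schmidt, H. Koepke, A. Virani, Convergence rates for greedy Kaczmarz algorithms, and faster randomized Kaczmarz rules using the orthogonality graph, arXiv:1612.07838, 2016.
12. I. Amemiya, T. Ando, Convergence of random products of contractions in Hilbert space, *Acta Sci. Math. (Szeged)*, **26** (1965), 239–244.
13. C. S. Güntürk, N. T. Thao, Unrestricted iterations of relaxed projections in Hilbert space: Regularity, absolute convergence, and statistics of displacements, arXiv preprint, 2019.
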